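# The Price of Personalization in Multi-period Multi-class Packing Problems with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Iyengar and Zeevi (2023) state an $\tilde O(Z\sqrt{JdT})$ regret bound for the linear multi-class multi-period packing problem (LMMP) with $J$ classes, context dimension $d$, horizon $T$, $m$ resources and $Z\asymp 1+OPT/B$. Their oracle uses the class of an arrival but not its contexts. The oracle of linear contextual bandits with knapsacks uses both. We show how far the bound can be improved without giving up the second oracle.

For two actions and a sufficiently large budget, the two minimax regrets are $\tilde\Theta(Z\sqrt{JT})$ and $\tilde\Theta(Z\sqrt{JdT})$. Neither depends on $m$ more than logarithmically. Nevertheless, the product of the two worst-case regrets of any single policy is $\tilde\Omega(Z^2\min\{m,Jd\}\,T)$. We give a policy that attains this trade-off for every $m$ when each class has at most $d$ arrival types with known probabilities, and for arbitrary contexts when $m\ge Jd$.

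## 1. Introduction

In LMMP (Kim et al., 2023), each arrival belongs to one of $J$ classes and carries a $d$-dimensional context for each of $K$ actions. The mean reward and the mean consumption of $m$ resources are class-dependent linear functions of the context. With one class, this is the model of linear contextual bandits with knapsacks (LinCBwK) of Agrawal and Devanur (2016).

The two papers use different benchmarks. The *static* oracle of Kim et al. picks one distribution over actions per class. The *contextual* oracle of Agrawal and Devanur can personalize each decision to the contexts. This suggests two ways to improve the $\sqrt{JdT}$ bound. For small $K$ one can remove $d$ by ignoring the contexts, or one can keep the rate and compete with the stronger oracle. *Can one policy make both improvements?*

The answer depends on the number of resources. With few resources, a policy can try personalization on a small part of the population and use the profit to enlarge the trial. With many resources, personalization may pay only through exchanges of capacity across the whole population. Deciding whether it pays is then almost as hard as learning the whole model.

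The contributions are as follows.

- **A lower bound.** The product of the worst-case static and contextual regrets is $\Omega(Z^2MT/\log^5M)$, where $M=\min\{m,Jd\}$ (Theorem 5.1). The instances have two actions and non-degenerate contexts. Only the consumption of one resource is unknown.
- **A matching policy.** The policy `PAR` (Pilot And Reinvest) attains this product up to logarithms in the two settings named in the abstract (Theorem 5.2).
- **The extent of the possible improvement.** Take instances with at most $d$ types per class, and policies whose contextual regret is $\tilde O(Z\sqrt{JdT})$. By Corollary 5.3, their best static regret is given by the table below, up to logarithms. The last row also holds for arbitrary contexts.

| Resources | Best static regret |
|---|---|
| $m\le J\sqrt d$ | $Z\sqrt{JT}$ |
| $J\sqrt d\le m\le Jd$ | $Zm\sqrt{T/(Jd)}$ |
| $m\ge Jd$ | $Z\sqrt{JdT}$ |

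The proofs are in the Appendix.

## 2. Related Works

Three lines of work bear on this question. The first is contextual bandits with knapsacks (Badanidiyuru et al., 2014; Agrawal and Devanur, 2016; Han et al., 2023; Chzhen et al., 2023). Its lower bounds concern one benchmark at a time. We use its primal-dual method (see also Immorlica et al., 2019).

We take the model from Kim et al. (2023) but do not rely on their analysis. In particular, the greedy allocation in their Lemma 4.3 need not solve its linear program. With capacity $1/2$ and (reward, consumption) pairs $(1,1)$ and $(0.9,0.5)$, it earns $0.5$ instead of $0.9$.

The second line studies trade-offs between benchmarks. The lower bounds of Lattimore (2015) and Zhu and Nowak (2022) use many arms. The closest result is the frontier of Marinov and Zimmert (2021) for nested policy classes, whose argument we follow in making information costly under a null instance. Their stochastic instance has one context coordinate per policy, so its trade-off is logarithmic in the dimension. Their tight stochastic bound also applies only to algorithms that select a policy before seeing the context. Ours is polynomial in the dimension and applies to all algorithms. Foster et al. (2019), Chatterji et al. (2020) and Muthukumar and Krishnamurthy (2022) adapt to a simpler *reward model*. Here the outcomes may depend on the contexts even when a static rule is optimal.

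The third line is testing. Kong et al. (2020) and Lee et al. (2023) ask when the value of the best contextual policy is easier to estimate than the policy itself. Juditsky and Nemirovski (2002) and Blanchard et al. (2018) show that testing nonnegativity of a Gaussian mean is almost as hard as estimating it. We use their priors. Our lower bound encodes their testing problem in resource constraints and makes it resist adaptive sampling.

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$ and $x_\pm=\max\{\pm x,0\}$, applied entrywise to vectors. The letters $c,C$ denote positive absolute constants that may change between lines. Put $M=\min\{m,Jd\}$ and $\iota=\log(2mJKdT)$. A tilde hides powers of $\iota$.

## 3. Linear Multi-period Packing with Two Oracles

In round $t\in[T]$ the decision-maker sees an arrival $X_t=(j_t,\mathbf x_{1,t},\dots,\mathbf x_{K,t})$, with $j_t\in[J]$ and $\mathbf x_{k,t}\in[0,1]^d$. She chooses $a_t\in\{0\}\cup[K]$ and observes a reward $r_t$ and a consumption vector $\mathbf b_t$. Action $0$ skips the arrival and has zero outcomes. For $k\in[K]$, the conditional means are
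$$u(X,k)=\theta^{(j)\top}\mathbf x_k\in[0,1],\qquad b(X,k)=W^{(j)\top}\mathbf x_k\in[0,1]^m,$$
with unknown $\theta^{(j)}\in[0,1]^d$ and $W^{(j)}\in[0,1]^{d\times m}$.

Every resource has budget $B=\rho T$. Let $\tau$ be the first round in which some cumulative consumption exceeds $B$, or $T$ if there is none. The policy earns $REW=\mathbb E\sum_{t\le\tau}u(X_t,a_t)$.

A *rule* $\pi$ maps arrivals to distributions over actions. It is *static* if it depends only on the class. Let $OPT^{\rm c}$ be the value of
$$\max_\pi\ T\,\mathbb E\,u(X,\pi(X))\quad\text{s.t.}\quad\mathbb E\,b(X,\pi(X))\le\rho\mathbf 1,$$
and let $OPT^{\rm s}$ be its value over static rules. The two regrets are
$$\mathcal R^{\rm s}=OPT^{\rm s}-REW,\qquad\mathcal R^{\rm c}=OPT^{\rm c}-REW.$$

**Assumption 1** (Sub-Gaussian errors). Given the past, $X_t$ and $a_t$, the reward error is a centered $1$-sub-Gaussian variable and the consumption error is a centered $1$-sub-Gaussian vector.

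**Assumption 2** (Independent arrivals). The $X_t$ are i.i.d., and each is independent of the past.

**Assumption 3** (Non-degeneracy). In each class, $\mathbb E[K^{-1}\sum_k\mathbf x_k\mathbf x_k^\top]\succeq\alpha I$.

Our policy does not need Assumption 3. Our hard instances satisfy it with $\alpha=1/(2d)$, which is within a factor two of the largest value possible for unit contexts.

Throughout, $2\le K\le d$, $Jd\le T$ and $B\le T/2$. Fix a known $Z\in[1,T/B]$. Let $\mathcal I$ be the family of instances that satisfy Assumptions 1 and 2 and have $OPT^{\rm c}\le ZB$. Let $\mathcal I_{\rm fin}$ be the subfamily in which each class has at most $d$ possible arrivals, called *types*, with known probabilities. A bar over a regret denotes its supremum over the family under discussion.

## 4. Proposed Method

This section presents the hard instances and then the policy.

### 4.1 Proposed Hard Instances

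Let $K=2$. Action 1 always has context $e_d$. Action 2 has a context drawn uniformly from $e_1,\dots,e_{d-1}$. The classes are equally likely, so there are $N=J(d-1)$ equally likely types. Any table of means in $[0,1]$ in which action 1 does not depend on the type defines linear parameters in the required ranges.

Let $n=\lfloor M/8\rfloor$ and $L=\lceil6\log n\rceil$. Form $2n$ disjoint *cells* $(i,\pm)$, $i\in[n]$, of $\lfloor N/(4n)\rfloor$ types each. Their total probability $p$ lies in $[1/4,1/2]$. Playing action 2 in a cell is a *probe*. Playing it on any other type is a *conversion*.

Take the orthogonal $n\times n$ matrix $Q$ of Lemma B.1. Let $H$ be its first $h=\lfloor n/16\rfloor$ rows, let $H_\perp$ be the remaining rows, and let $Q_{\max}$ be its largest absolute entry. Stack $H$, $H_\perp$ and $-H_\perp$, and divide by $Q_{\max}$ to obtain a matrix $A$.

There is one main resource and one auxiliary resource for each row of $A$. Any other resources are unused. With $\kappa=Z\rho\le1$, the means are:

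| Decision | Reward | Main resource | Auxiliary resource $r$ |
|---|---|---|---|
| Action 1 | $\kappa/2$ | $\rho$ | $\rho$ |
| Conversion | $3\kappa/4$ | $2\rho$ | $\rho$ |
| Probe in $(i,\pm)$ | $\kappa/2$ | $\rho+\Delta\mp\vartheta_i$ | $\rho(1\pm A_{ri})$ |

For an admitted arrival, the main consumption has standard Gaussian noise and the other outcomes are noiseless. Only $\vartheta\in\mathbb R^n$ is unknown. The instance belongs to $\mathcal I_{\rm fin}$ whenever $\Delta,\|\vartheta\|_\infty\le\rho/2$. Both oracle values then lie in $[ZB/2,ZB]$.

For a target regret $ZR$, with $C_0$ from Lemma B.1, set
$$\Delta=128R/T,\qquad\xi=256C_0\sqrt L\,\Delta,\qquad\sigma=12L^{3/2}\xi.$$
Draw
$$\vartheta=H^\top\mu+H_\perp^\top\eta,\qquad\eta\sim\mathcal N(0,\sigma^2I),$$
with $\mu$ independent of $\eta$. Under $\mathbb P_0$ and $\mathbb P_1$, the coordinates of $\mu$ are i.i.d. from the laws $\nu_0$ and $\nu_1$ of Lemma B.2, respectively. The law $\nu_0$ is supported on nonnegative numbers, while $\nu_1$ puts mass at least $1/2$ on $-\xi$.

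When $\mu\ge0$, the saving from any probe is offset by its use of auxiliary resources, and always playing action 1 is optimal. When many coordinates of $\mu$ are negative, a balanced combination of probes saves the main resource, and conversions turn the saving into reward. The term $\eta$ prevents a policy from telling these cases apart by studying a few cells closely.

### 4.2 Proposed Algorithm

**Prices.** Put $D_{t,r}=\sum_{s<t}(\mathbf b_{s,r}-\rho)$ and
$$\lambda_{t,r}=\frac{Z e^{D_{t,r}/\sqrt T}}{1+\sum_{r'}e^{D_{t,r'}/\sqrt T}},\qquad f_t=\frac{u-\lambda_t^\top b}{2Z},\qquad\ell_t=\frac{r_t-\lambda_t^\top\mathbf b_t}{2Z}.$$
The score $f_t$ takes values in $[-1/2,1/2]$. It combines the $m+1$ mean outcomes with coefficients whose absolute values sum to at most one. We estimate $f_t$ by estimating each outcome and forming the same combination.

Write $f_t(\pi)=\mathbb E_Xf_t(X,\pi(X))$. Let $f_t^{\rm s}$ and $f_t^{\rm c}$ be its maxima over static rules and over all rules. Put $w(k)=C\sqrt{\iota/\max\{k,1\}}$ and $\bar R=\sqrt{KJdT}$. Empty sample means are zero.

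**Baseline.** Some rounds are *control* rounds. From these alone, keep sample means and counts for each class and action. The static rule $\pi_t^0$ maximizes, in each class, the estimated score plus $w(\text{count})$.

**Contextual learner with parameter $R$.** This adapts the counterfactual confidence bounds of Xu and Zeevi (2020). The learner uses only the rounds in which it was called. It fits each outcome by least squares over the functions $\min\{1,\theta^{(j)\top}\mathbf x_k\}$, with $\theta$ in the grid of mesh $1/(dT)$ in $[0,1]^{Jd}$, and predicts zero for skipping. With $\hat f_t$ the resulting estimate, its rule is
$$\psi_t(x)\in\arg\max_a\Big\{\hat f_t(x,a)+\frac{R}{K\,N_t(x,a)}\Big\},\qquad N_t(x,a)=1+\#\{\text{earlier calls }s:\psi_s(x)=a\}.$$

**Pilots.** A pilot with risk $R\le\bar R$ supplies a rule $\pi_t^1$ for the other rounds, called *treatment* rounds. We use one of two pilots.

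- The *thinned pilot* calls the contextual learner with probability $q=(R/\bar R)^2$, and otherwise plays $\pi^0_t$.
- The *typed pilot* is for $\mathcal I_{\rm fin}$. For each type $i$, of probability $p_i>0$, it draws an independent uniform $U_i\in[0,1]$ and sets the penalty $v_i=(K/R)(1+U_i/p_i)$. From its own rounds it keeps sample means and counts $n_t(i,a)$, and plays
$$\pi_t^1(i)\in\arg\max_a\big\{\hat f_t(i,a)+w(n_t(i,a))-v_i\,\mathbb I(a\ne\pi_t^0(i))\big\}.$$

Penalized indices appear in Lattimore (2015). Randomizing the penalties makes the pilot study a random sample of types at every level of precision. The sample size needed is governed by $m$, much as in the constraint sampling of Clarkson (1995). Paying for exploration out of accumulated gains is familiar from conservative bandits (Wu et al., 2016).

> **Algorithm 1: Pilot And Reinvest (`PAR`)**
>
> **Input:** $R_0\in[\sqrt{KJT},\bar R]$, a pilot, and $\Gamma=C\iota^2$. Set $R=R_0$.
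>
> While $R\le\bar R$, run a *phase* with a fresh pilot of risk $R$:
> 1. In each round, toss a fair coin. Play $\pi_t^0$ (control) or $\pi_t^1$ (treatment) accordingly.
> 2. Over the rounds of this phase, compute $\hat G=2\sum_{\rm treatment}\ell_t-2\sum_{\rm control}\ell_t$.
> 3. As soon as $\hat G\ge3\Gamma R$, end the phase and double $R$.
>
> In the *final stage*, call a fresh contextual learner with parameter $\bar R$ in every round.
>
> Stop at round $\tau$.

## 5. Regret Analysis

**Theorem 5.1** (Lower bound). *Let $K=2$, $M\ge C$ and*
$$\sqrt{MT}\le R\le\frac{cB}{\sqrt M\log^3M}.$$
*For every policy there is an instance in $\mathcal I_{\rm fin}$, satisfying Assumption 3 with $\alpha=1/(2d)$, on which*
$$\mathcal R^{\rm c}\ge ZR\qquad\text{or}\qquad\mathcal R^{\rm s}\ge\frac{cZMT}{R\log^5M}.$$

**Theorem 5.2** (Regret of `PAR`). *For the thinned pilot on $\mathcal I$, put $\Psi(R)=KJdT/R$. For the typed pilot on $\mathcal I_{\rm fin}$, put $\Psi(R)=\sqrt{KJdT}+KmT/R$. In both cases,*
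$$\mathcal R^{\rm s}\le C\iota^2ZR_0,\qquad\mathcal R^{\rm c}\le C\iota^3Z\,\Psi(R_0).$$

**Corollary 5.3** (The frontier). *Let $K=2$ and $B\ge\max\{\sqrt{Jd},\,CM^{3/2}\log^3(2M)\}\sqrt T$. On $\mathcal I_{\rm fin}$, every policy satisfies*
$$\overline{\mathcal R}^{\rm s}\ge cZ\sqrt{JT},\qquad\overline{\mathcal R}^{\rm c}\ge cZ\sqrt{JdT},\qquad\overline{\mathcal R}^{\rm s}\,\overline{\mathcal R}^{\rm c}\ge\frac{cZ^2MT}{\log^5(2M)}.$$
*Conversely, `PAR` attains every pair of bounds satisfying these inequalities, up to constants and powers of $\iota$. If $m\ge Jd$, both statements also hold on $\mathcal I$.*

Duplicating action 1 extends the corollary to any fixed $K$. For $m\ge Jd$, improving the static bound $Z\sqrt{JdT}$ by any factor worsens the contextual bound by that factor, up to logarithms. This already happens in LinCBwK, where $J=1$.

The main step in Theorem 5.1 shows that adaptive probing is no better than a single Gaussian observation of $\mu$. Let $N_{\rm pr}$ be the number of probes, and let $\epsilon_0$ be as in Lemma B.1.

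**Lemma 5.4** (Adaptive probing). *With $n_0=\lfloor\epsilon_0n/\sigma^2\rfloor$, every policy has*
$$|\mathbb P_0(N_{\rm pr}>n_0)-\mathbb P_1(N_{\rm pr}>n_0)|\le n^{-2}.$$

The first two inequalities of Corollary 5.3 come from a standard hypercube argument.

**Lemma 5.5** (One oracle at a time). *If $K=2$ and $B\ge\sqrt{JdT}$, then on $\mathcal I_{\rm fin}$,*
$$\overline{\mathcal R}^{\rm s}\ge Z\big(\sqrt{JT}/40-2\big),\qquad\overline{\mathcal R}^{\rm c}\ge Z\big(\sqrt{J(d-1)T}/40-2\big).$$

For Theorem 5.2, imagine that the policy runs until $T$, although only rounds up to $\tau$ earn reward. "With high probability" (w.h.p.) means outside an event of probability $O(T^{-3})$. We use $O(\log T)$ such statements, so their failure contributes $O(1)$ to either regret. Let $\pi_t$ be the rule played in round $t$, averaged over that round's coins.

**Lemma 5.6** (Reduction to scores). *Let $\circ\in\{{\rm s},{\rm c}\}$. W.h.p.,*
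$$OPT^\circ-\sum_{t\le\tau}u(X_t,a_t)\le2Z\sum_{t\le\tau}\big(f_t^\circ-f_t(\pi_t)\big)+C\iota Z\sqrt T.$$

**Lemma 5.7** (The two learners). *W.h.p.:*

(a) *Over the rounds before the final stage, $\sum_t(f_t^{\rm s}-f_t(\pi_t^0))\le C\iota\sqrt{KJT}$.*

(b) *Let $R\in[\sqrt{KJT},\bar R]$ and $q=(R/\bar R)^2$. Suppose the contextual learner is called in each round of an interval with a fixed probability $q'\in[q/2,q]$. Then $q\sum_t(f_t^{\rm c}-f_t(\psi_t))\le C\iota^2R$ over that interval.*

For an initial segment $I$ of a phase, define the pilot's gain and the gain available in one round by
$$G(I)=\sum_{t\in I}\big(f_t(\pi_t^1)-f_t(\pi_t^0)\big),\qquad g_t=f_t^{\rm c}-f_t(\pi_t^0)\ge0.$$
A pilot loses little, and it makes a profit whenever enough gain is available.

**Lemma 5.8** (Pilots). *W.h.p., every initial segment $I$ of a phase with risk $R$ has $G(I)\ge-\Gamma R$. If also $G(I)\le5\Gamma R$, then $\sum_{t\in I}g_t\le C\iota^2\Psi(R)$.*

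## 6. Conclusion

The number of resources has only a logarithmic effect on the regret against either oracle of LMMP, but a polynomial effect on the regret against both. With at most $d$ types per class, both optimal rates are attainable together up to about $J\sqrt d$ resources. From $Jd$ resources on, the rate stated by Kim et al. (2023) cannot be improved by more than logarithmic factors without a loss against the contextual oracle.

The characterization has limits. It assumes a fixed $K$, a known $Z$ and the budget condition of Corollary 5.3. We make no claim of computational efficiency. For arbitrary contexts with $m<Jd$, we only place the optimal product between $Z^2mT$ and $Z^2JdT$, up to logarithms.

## A. Missing Proofs

### A.1 Proof of Lemma 5.4

The interaction is well defined for every $\vartheta\in\mathbb R^n$, whether or not the means lie in $[0,1]$. Cut the transcript just before the outcome of probe $n_0+1$ is revealed, if that probe occurs. The cut transcript determines whether $N_{\rm pr}>n_0$.

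**Step 1. The likelihood of $\mu$.** Let $\Lambda$ be diagonal, with $\Lambda_{ii}$ the number of observed probes in the two cells $(i,\pm)$. Each such probe reveals an $\mathcal N(\vartheta_i,1)$ variable. The conditional laws of all other observations and decisions do not involve $\vartheta$. So the likelihood ratio with respect to $\vartheta=0$ is $\exp(\vartheta^\top s-\frac12\vartheta^\top\Lambda\vartheta)$ for a statistic $s$.

Now integrate out $\eta$. The Gaussian integral equals the maximum of its integrand, times a factor that does not depend on $\mu$. The likelihood ratio of $\mu$ with respect to $\mu=0$ is therefore $\exp(\mu^\top Y-\frac12\mu^\top V\mu)$, where $Y$ is a statistic and
$$\mu^\top V\mu=\min\big\{y^\top\Lambda y+\sigma^{-2}\|H_\perp y\|^2:\ Hy=\mu\big\}.\tag{1}$$

**Step 2. A pathwise bound on $V$.** The set $S=\{i:\Lambda_{ii}>\sigma^{-2}\}$ has at most $n_0\sigma^2\le\epsilon_0n$ elements. By Lemma B.1,
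$$H_{S^c}H_{S^c}^\top=I-H_SH_S^\top\succeq I/2.$$
Hence $Hy=\mu$ has a solution that vanishes on $S$ and has $\|y\|^2\le2\|\mu\|^2$. Substituting it in (1) gives $V\preceq4\sigma^{-2}I$.

**Step 3. Completing the experiment.** We add information until its total is deterministic, in the spirit of fully adaptive Gaussian composition (Smith and Thakurta, 2022). Put $V'=4\sigma^{-2}I-V$, and reveal a further observation $Y'\sim\mathcal N(V'\mu,V')$. The likelihood ratio becomes
$$\exp\big(\mu^\top(Y+Y')-2\|\mu\|^2/\sigma^2\big).$$
For every $\mu$, this has mean one under $\mu=0$. Thus $Y+Y'\sim\mathcal N(0,4\sigma^{-2}I)$ under $\mu=0$. It follows that $\sigma^2(Y+Y')/4$ is a sufficient statistic with law $\mathcal N(\mu,\sigma^2I/4)$. Lemma B.2 finishes the proof. ∎

### A.2 Proof of Theorem 5.1

Since $M\ge C$, we may take $n$ larger than any given constant.

**Step 1. Validity.** The event $\mathcal V=\{\|\eta\|_\infty\le\sigma\sqrt L\}$ fails with probability at most $2n^{-2}$. On $\mathcal V$, the upper bound on $R$ gives $\Delta\le\rho/2$ and
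$$\|\vartheta\|_\infty\le Q_{\max}(\|\mu\|_1+\|\eta\|_1)\le C_0\sqrt n\,L\sigma\le C\sqrt nL^3R/T\le\rho/2.\tag{2}$$
So the instance lies in $\mathcal I_{\rm fin}$.

**Step 2. An upper bound on the reward.** Fix $(\mu,\eta)$ in $\mathcal V$. Let $z=(Q_{\max}/\rho)(\mu_+,\eta_+,\eta_-)$, indexed by the rows of $A$. Then $z\ge0$, $\|z\|_1\le1$ by (2), and
$$\zeta:=\vartheta-\rho A^\top z=-H^\top\mu_-.$$

Price the main resource at $Z/4$ and auxiliary resource $r$ at $Zz_r/4$. Mean reward minus priced mean consumption is then:

- $\omega:=\kappa(1-\|z\|_1)/4\ge0$ for action 1 and for a conversion;
- $\omega-\frac Z4(\Delta\mp\zeta_i)$ for a probe in $(i,\pm)$;
- zero for a skip.

By Lemma B.3, the expected total priced consumption is at most $\frac Z4(1+\|z\|_1)(B+2)$. Since $\kappa T=ZB$,
$$REW\le\frac{ZB}2+Z-\frac Z4\,\mathbb E\sum_{\rm probes}(\Delta\mp\zeta_i).\tag{3}$$

**Step 3. Null instances.** If $\mu\ge0$, then $\zeta=0$. Always playing action 1 is feasible and earns $ZB/2$. Hence
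$$\mathcal R^{\rm s}\ge\tfrac14Z\Delta\,\mathbb EN_{\rm pr}-Z.\tag{4}$$

**Step 4. Alternative instances.** Under $\mathbb P_1$ we have $\mu_-=\xi\mathbf 1_F$, where $F$ contains the elements of $[h]$ independently, each with the same probability of at least $1/2$. Call $(\mu,\eta)$ *good* if $\mathcal V$ holds, $|F|\ge n/64$ and $\|H^\top\mathbf 1_F\|_\infty\le2C_0\sqrt L$. The columns of $H$ have norm at most one. So Hoeffding's inequality and Lemma B.1 show that a draw is good with probability at least $1/2$.

For a good draw, put $\phi=-H^\top\mathbf 1_F/(2C_0\sqrt L)\in[-1,1]^n$. Then $H\phi\le0$ and $H_\perp\phi=0$, so $A\phi\le0$. Also
$$\vartheta^\top\phi=\frac{\xi|F|}{2C_0\sqrt L}\ge2\Delta n.$$

Consider the rule that probes cell $(i,\operatorname{sign}\phi_i)$ with probability $|\phi_i|$, makes conversions with total probability $\Delta/(8\rho)\le1/16$, and otherwise plays action 1. Its auxiliary consumption is $\rho+\frac{p\rho}{2n}(A\phi)_r\le\rho$. Its main consumption is
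$$\rho+\frac p{2n}\big(\Delta\|\phi\|_1-\vartheta^\top\phi\big)+\frac\Delta8\le\rho.$$
The rule is feasible, so $OPT^{\rm c}\ge ZB/2+Z\Delta T/32$.

We have $\|\zeta\|^2\le n\xi^2$. By Cauchy–Schwarz, $\mathbb E\sum_{\rm probes}|\zeta_i|\le\xi\sqrt{T\,\mathbb EN_{\rm pr}}$. With (3), this gives
$$\mathcal R^{\rm c}\ge\tfrac1{32}Z\Delta T-\tfrac14Z\xi\sqrt{T\,\mathbb EN_{\rm pr}}-Z.\tag{5}$$

**Step 5. The dichotomy.** Put $\delta=c_1/L$, with the constant $c_1$ so small that $\frac14\xi\sqrt{6\delta}\le\Delta/64$.

Suppose first that $\mathbb P_0(N_{\rm pr}>n_0)\ge\delta$. Then some null instance in $\mathcal V$ has $\mathbb EN_{\rm pr}\ge n_0\delta/2$. Inequality (2) gives $\sigma\le1$, so $n_0\ge cn/(L^4\Delta^2)$. By (4),
$$\mathcal R^{\rm s}\ge\frac{cZn}{\Delta L^5}-Z.$$
The last term is absorbed because $\Delta\le1$ and $n$ is large. This is the second alternative of the theorem.

Otherwise Lemma 5.4 gives $\mathbb P_1(N_{\rm pr}>n_0)\le2\delta$. Since $R\ge\sqrt{MT}$, we have $n_0\le T/L^4\le\delta T$. The mean of $N_{\rm pr}$ under $\mathbb P_1$ is thus at most $3\delta T$. Some good instance therefore has $\mathbb EN_{\rm pr}\le6\delta T$. By (5), it has $\mathcal R^{\rm c}\ge Z\Delta T/64-Z\ge ZR$. ∎

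### A.3 Proof of Lemma 5.5

Use the arrivals of Section 4.1 and only the main resource. Split the types into $k$ equally likely groups. These are the classes for the static bound, and the single types for the contextual bound. Put $\varepsilon=\frac14\sqrt{k/T}$ and $y=\varepsilon/\rho\le1/4$.

Draw independent uniform signs $s_1,\dots,s_k$. Both actions pay $\kappa$. Action 1 has mean consumption $\rho+\varepsilon$, and action 2 has mean consumption $\rho+\varepsilon-\varepsilon s_i$ in group $i$.

The relevant oracle can use the cheaper action in each group and admit arrivals with the largest feasible common probability. By Jensen's inequality, its average value is at least $ZB/(1+y/2)$.

The transcript laws for two sign vectors that differ only in $s_i$ have KL divergence at most $2\varepsilon^2T/k=1/8$. Their total variation distance is thus at most $1/4$. Hence, for every $t$,
$$\mathbb E\big[s_i\,\mathbb I(t\le\tau,\ X_t\in\text{group }i,\ a_t=2)\big]\le\frac1{8k}.$$
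By Lemma B.3, the expected number of admissions is at most $(B+2+\varepsilon T/8)/(\rho+\varepsilon)$. The average regret is therefore at least
$$ZB\Big(\frac1{1+y/2}-\frac{1+y/8}{1+y}\Big)-2Z\ge\frac{ZBy}{10}-2Z=\frac{Z\sqrt{kT}}{40}-2Z.\qquad∎$$

### A.4 Proof of Lemma 5.6

The oracle's rule is feasible, so $2Zf_t^\circ\ge OPT^\circ/T-\rho\|\lambda_t\|_1$. The sub-Gaussian Azuma inequality, applied at every time, gives w.h.p.
$$\sum_{t\le\tau}\big(u(X_t,a_t)-\lambda_t^\top\mathbf b_t\big)\ge2Z\sum_{t\le\tau}f_t(\pi_t)-CZ\sqrt{\iota T}.$$

The prices are exponential weights over $m+1$ experts, one of which has gain zero. With rate $T^{-1/2}$ and gains in an interval of length $D$, their regret is at most $\sqrt T(\log(m+1)+D^2/8)$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). W.h.p. we may take $D=C\sqrt\iota$, and then
$$\sum_{t\le\tau}\lambda_t^\top(\mathbf b_t-\rho\mathbf 1)\ge Z\max_r(D_{\tau+1,r})_+-C\iota Z\sqrt T.$$
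By the definition of $\tau$, the maximum is at least $\rho(T-\tau)$. Since $Z\rho\ge OPT^\circ/T$, adding the inequalities proves the lemma. ∎

### A.5 Proof of Lemma 5.7

**Step 1. The baseline.** In a control round, the action depends on the arrival only through its class. The deviations of the outcomes from their class means are therefore sub-Gaussian martingale differences. W.h.p. every sample mean is within $w(\text{count})$ of its class mean, and so is every estimated score.

Thus $f_t^{\rm s}-f_t(\pi_t^0)$ is at most twice the expected width of the action chosen by $\pi_t^0$. The widths realized in control rounds sum to at most $C\sqrt{\iota KJT}$. Each round is a control round with probability $1/2$, so Azuma's inequality gives (a).

**Step 2. Least squares.** Fix one outcome, with mean function $f$ and errors $\varepsilon_s$. Let $\tilde f$ be a grid function and put $e=\tilde f-f\in[-1,1]$. Its excess squared loss in call $s$ is $E_s=e_s^2-2e_s\varepsilon_s$, where $e_s=e(X_s,a_s)$. Conditionally on the past and on the call,
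$$\mathbb E\exp(-E_s/4)\le\mathbb E\exp(-e_s^2/8)\le\exp\big(-\tfrac19\,\mathbb E_Xe^2(X,\psi_s(X))\big).$$
Apply Ville's inequality, with a union bound over the grid and the $m+1$ outcomes. W.h.p., at all times,
$$\tfrac19\sum_s\mathbb E_Xe^2(X,\psi_s(X))\le\tfrac14\sum_sE_s+CJd\iota.$$

Some grid function is uniformly within $1/T$ of $f$, and w.h.p. all $|\varepsilon_s|\le C\sqrt\iota$. So the least-squares fit has $\sum_sE_s\le C\sqrt\iota$. Combining the outcomes by convexity, and using $K\le d$,
$$\mathbb E_X\sum_aN_t(X,a)\,(\hat f_t-f_t)^2(X,a)\le CJd\iota.\tag{6}$$

**Step 3. Optimism.** Put $\gamma=R/K$. Pointwise,
$$|\hat f_t-f_t|\le\frac\gamma{N_t}+\frac{N_t(\hat f_t-f_t)^2}{4\gamma}.$$
Apply this to the best action and to $\psi_t(X)$. With (6) and the definition of $\psi_t$,
$$f_t^{\rm c}-f_t(\psi_t)\le\mathbb E_X\frac{2\gamma}{N_t(X,\psi_t(X))}+\frac{CJd\iota}\gamma.$$

For every $x$, the sum of $1/N_t(x,\psi_t(x))$ over calls is at most $(K+1)(1+\log T)$. Since $qT\ge T/d\ge1$, w.h.p. there are at most $C\iota qT$ calls. The sum of $f_t^{\rm c}-f_t(\psi_t)$ over calls is therefore at most
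$$C\iota R+C\iota^2qTKJd/R\le C\iota^2R.$$
These terms lie in $[0,1]$ and are fixed before the round's coins. By the multiplicative martingale Chernoff bound, w.h.p. $q'$ times their sum over all rounds is at most twice their sum over calls, plus $C\iota$. This gives (b). ∎

### A.6 Proof of Lemma 5.8

For the thinned pilot, Lemma 5.7(b) gives $G(I)\ge q\sum_{t\in I}g_t-C\iota^2R$. Both claims follow because $R/q=KJdT/R$. Now consider the typed pilot.

**Step 1. One round.** W.h.p. all estimated scores are within their widths. Fix a type $i$. Write $a^0=\pi_t^0(i)$, $a=\pi_t^1(i)$, $w_t(i)=w(n_t(i,a))$, and
$$g_t(i)=\max_{a'}f_t(i,a')-f_t(i,a^0).$$
Comparing the index of $a$ with those of $a^0$ and of the best action gives
$$f_t(i,a)+2w_t(i)-v_i\,\mathbb I(a\ne a^0)\ge f_t(i,a^0)+(g_t(i)-v_i)_+.$$
This implies
$$f_t(i,a)-f_t(i,a^0)\ge(g_t(i)-2v_i)_+-(2w_t(i)-v_i)_+.\tag{7}$$
Indeed, (7) is immediate if $a\ne a^0$. If $a=a^0$, then $g_t(i)-2v_i\le2w_t(i)-v_i$, so the right side of (7) is nonpositive.

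**Step 2. The loss.** For any $v>0$, we have $\sum_{k\ge0}(2w(k)-v)_+\le C\iota/v$. So the last terms of (7) realized in treatment rounds sum to at most
$$C\iota\sum_i\frac K{v_i}=C\iota R\sum_i\frac{p_i}{p_i+U_i}.$$
The summands on the right are independent and lie in $[0,1]$. By concavity, their means sum to
$$\sum_ip_i\log(1+1/p_i)\le\log(1+Jd).$$
So w.h.p. their sum is at most $C\iota$. Azuma's inequality and $R\ge\sqrt T$ now give, w.h.p. for all $I$,
$$\sum_{t\in I}\sum_ip_i(2w_t(i)-v_i)_+\le C\iota^2R.\tag{8}$$

**Step 3. The gain.** The prices depend on the $U_i$, so we need a bound that holds for all prices at once. Round each $\lambda_{t,r}/Z$ down to a multiple of $1/(m\lceil R\rceil)$. The resulting gaps $g'(i)$ are within $1/R$ of $g_t(i)$. Put $y_i=p_i(Rg'(i)/(2K)-2)_+$. Then
$$p_i(g_t(i)-2v_i)_+\ge\frac{2K}R(y_i-U_i)_+,\qquad\sum_iy_i\ge\frac{Rg_t}{2K}-3.$$

The vector $y$ is determined by the rounded prices and by $\pi_t^0$. It therefore lies in a set, not depending on the $U_i$, of size at most
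$$(m\lceil R\rceil+1)^m(K+1)^J\le e^{C\iota(m+J)}.$$
Apply Lemma B.4 to every vector in this set whose sum is at least $C\iota(m+J)$, and take a union bound. W.h.p., whenever $g_t\ge g_*:=C\iota K(m+J)/R$,
$$\sum_ip_i(g_t(i)-2v_i)_+\ge c\min\Big\{\frac{Rg_t^2}{KJd},\,g_t\Big\}.\tag{9}$$

**Step 4. Summation.** Inequalities (7)–(9) give
$$G(I)\ge c\sum_{t\in I:\,g_t\ge g_*}\min\Big\{\frac{Rg_t^2}{KJd},\,g_t\Big\}-C\iota^2R.$$
This proves the first claim.

Suppose $G(I)\le5\Gamma R$. The rounds in which the first entry attains the minimum have $\sum g_t^2\le C\iota^2KJd$, and hence $\sum g_t\le C\iota\bar R$. The other rounds in the sum have $\sum g_t\le C\iota^2R\le C\iota^2\bar R$. The rounds with $g_t<g_*$ contribute at most $g_*T$. Since $KJT/R\le\sqrt{KJT}\le\bar R$, the total is at most $C\iota^2(\bar R+KmT/R)$. ∎

### A.7 Proof of Theorem 5.2

The increments of $\hat G-G$ are sub-Gaussian martingale differences. So w.h.p. $|\hat G-G|\le C\sqrt{\iota T}\le\Gamma R$ throughout a phase. Consequently a completed phase has $G\ge2\Gamma R$, and every initial segment of a phase has $G\le4\Gamma R+1\le5\Gamma R$.

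During the phases, $\pi_t=(\pi_t^0+\pi_t^1)/2$. Thus the cumulative advantage $\sum_t(f_t(\pi_t)-f_t(\pi_t^0))$ is half the sum of the phase gains. By Lemma 5.8, the gain $2\Gamma R$ of a completed phase covers any loss in the next phase, whose risk is $2R$. So the advantage is always at least $-\Gamma R_0/2$.

If the final stage is reached, the last phase had $R>\bar R/2$, and the advantage is at least $\Gamma\bar R/2$. For a large enough constant in $\Gamma$, Lemma 5.7(b) shows that this covers the entire loss of the final stage against $f_t^{\rm c}$. It then also covers the loss against $f_t^{\rm s}\le f_t^{\rm c}$.

There are $O(\iota)$ phases, and $\Psi$ is nonincreasing with $\Psi(R_0)\ge R_0$. Lemmas 5.7(a) and 5.8 therefore give
$$\sum_{t\le\tau}\big(f_t^{\rm s}-f_t(\pi_t)\big)\le C\iota\sqrt{KJT}+\tfrac12\Gamma R_0,\qquad\sum_{t\le\tau}\big(f_t^{\rm c}-f_t(\pi_t)\big)\le C\iota^3\Psi(R_0).$$
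Lemma 5.6 completes the proof. ∎

### A.8 Proof of Corollary 5.3

The budget conditions force $T$ to be large, so Lemma 5.5 gives the first two inequalities. They imply the third if $M$ is bounded or if $\overline{\mathcal R}^{\rm c}\ge ZM\sqrt T$.

Otherwise put $R=2\max\{\overline{\mathcal R}^{\rm c}/Z,\sqrt{MT}\}\le2M\sqrt T$. Theorem 5.1 applies, and its first alternative is impossible. Since $ZR\le C\overline{\mathcal R}^{\rm c}$, its second alternative gives the product bound.

For the converse, let $ZS$ be the desired static bound, and let $R_0$ be the point of $[\sqrt{2JT},\bar R]$ nearest to $S$. Use the typed pilot if $m<Jd$ and the thinned pilot otherwise. Theorem 5.2 gives
$$\mathcal R^{\rm s}=\tilde O(ZS),\qquad\mathcal R^{\rm c}=\tilde O\big(Z\sqrt{JdT}+ZMT/S\big).$$
For $m\ge Jd$, these bounds hold on all of $\mathcal I$. ∎

## B. Technical Lemmas

The first lemma is a standard form of Kashin's (1977) decomposition. We write $H_S$ for the columns of $H$ indexed by $S$.

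**Lemma B.1.** *There are constants $C_0\ge1$ and $\epsilon_0\in(0,1)$ with the following property. For all large $n$, there is an orthogonal matrix $Q$ whose first $h=\lfloor n/16\rfloor$ rows $H$ satisfy*
$$Q_{\max}\le C_0\sqrt{L/n},\qquad\|H^\top\mathbf 1\|_\infty\le C_0\sqrt L,\qquad\|H_S\|_{\rm op}^2\le\tfrac12\ \text{ for all }|S|\le\epsilon_0n.$$

*Proof.* Draw $Q$ from Haar measure. Each entry of $Q$ and of $H^\top\mathbf 1/\sqrt h$ is a coordinate of a uniform unit vector. By a union bound, the first two properties hold with probability $1-o(1)$.

For a fixed unit vector $y$, we have $\mathbb E\|Hy\|\le1/4$. Concentration on the sphere gives $\mathbb P(\|Hy\|>1/2)\le2e^{-cn}$. For each set $S$ of size $\lfloor\epsilon_0n\rfloor$, take a $1/4$-net of the unit vectors supported on $S$. These nets can be chosen with at most $\binom n{\lfloor\epsilon_0n\rfloor}9^{\epsilon_0n}$ points in total. For small $\epsilon_0$, with probability $1-o(1)$ all these points have $\|Hy\|\le1/2$. Then $\|H_S\|_{\rm op}\le2/3$ for every such $S$. ∎

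The next lemma is, up to constants, the construction of Juditsky and Nemirovski (2002) as used by Blanchard et al. (2018). We include a proof for completeness.

**Lemma B.2.** *Let $\beta=\sigma\sqrt L/6$ and $\xi=\beta/(2L^2)$. There are laws $\nu_0$ on $[0,\beta]$ and $\nu_1$ on $\{-\xi\}\cup[0,\beta]$, with $\nu_1(\{-\xi\})\ge1/2$, such that the mixtures of $\mathcal N(\mu,\sigma^2I/4)$ over $\mu\sim\nu_0^{\otimes h}$ and over $\mu\sim\nu_1^{\otimes h}$ are within $n^{-2}$ in total variation.*

*Proof.* Put $x_l=\cos(\pi l/L)$ for $0\le l\le L$, and $x_*=1+L^{-2}$. Lagrange interpolation gives $P(x_*)=\sum_lc_lP(x_l)$ for every polynomial $P$ of degree at most $L$, where $c_l$ has sign $(-1)^l$. Taking $P=1$ and the Chebyshev polynomial $P=T_L$ gives
$$\sum_lc_l=1,\qquad\sum_l|c_l|=T_L(x_*)\le\cosh\sqrt2<3.$$
So the measures $\sum_l(c_l)_+\delta_{x_l}$ and $\delta_{x_*}+\sum_l(c_l)_-\delta_{x_l}$ have equal moments up to order $L$, and their common mass is less than two. Normalize them and apply the map $x\mapsto\beta(1-x)/2$ to obtain $\nu_0$ and $\nu_1$.

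In one coordinate, expand the densities of the two mixtures relative to $\mathcal N(0,\sigma^2/4)$ in Hermite polynomials. The terms of degree at most $L$ agree. By Cauchy–Schwarz, the squared $L^1$ distance is at most
$$4\sum_{k>L}\frac{(2\beta/\sigma)^{2k}}{k!}=4\sum_{k>L}\frac{(L/9)^k}{k!}\le4e^{-L}.$$
The total variation distance is thus at most $e^{-L/2}\le n^{-3}$ per coordinate. Sum over the $h\le n$ coordinates. ∎

**Lemma B.3.** *In the valid instances of Sections 4.1 and A.3, every resource $r$ satisfies $\mathbb E\sum_{t\le\tau}b_r(X_t,a_t)\le B+2$.*

*Proof.* By optional stopping, the left side is the expected realized consumption. This is at most $B$ plus the expected overshoot. A noiseless resource overshoots by at most one. For the main resource, condition on the past, the arrival, the action and a crossing in the current round. The mean overshoot is $\mathbb E[Y-s\mid Y>s]$ for a standard Gaussian $Y$ and some $s\ge-1$. This decreases in $s$ and is less than $1.3$ at $s=-1$. ∎

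**Lemma B.4.** *Let $y_1,\dots,y_k\ge0$ have sum $Y$, and let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$. With probability at least $1-e^{-Y/32}$,*
$$\sum_i(y_i-U_i)_+\ge\min\Big\{\frac{Y^2}{16k},\frac Y4\Big\}.$$

*Proof.* Put $s=Y/(2k)$, so that $\sum_i(y_i-s)_+\ge Y/2$. If $\sum_i(y_i-s-1)_+\ge Y/4$, the bound holds surely.

Otherwise $\sum_i\min\{1,(y_i-s)_+\}\ge Y/4$. This sum is the expected number of indices with $U_i\le y_i-s$. By Chernoff's bound, there are at least $Y/8$ such indices with probability at least $1-e^{-Y/32}$. Each contributes at least $s$. ∎
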